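# Powell's Convergence Theorem Fails for Cyclic Block Coordinate Descent BFGS

Claude

*Autonomous unpublished manuscript*

## Abstract

Powell proved that BFGS with a Wolfe line search minimizes every smooth convex function with compact level sets. We ask whether this remains true when the variables are split into blocks that are visited in turn, each with its own BFGS matrix. It does not. We construct a coercive convex $C^\infty$ function of three blocks on which the method, started from identity matrices, keeps the gradient bounded away from zero. The exact line search and the standard doubling-and-bisection search both generate the failing run. We also prove that with $n_B$ blocks, in cyclic or random order, convergence holds whenever the stepsizes satisfy $\alpha_k^{\,n_B-1}=O(k)$. For one block this condition is empty, and Powell's theorem is recovered.

## 1 Background

The basic global guarantee for the Broyden-Fletcher-Goldfarb-Shanno (BFGS) method is due to Powell [2]. If $f$ is convex and twice continuously differentiable with a compact initial level set, then every run with Wolfe steps has $f(x_k)\to\min f$. The theorem needs neither strong convexity nor bounds on the Hessian approximations. It extends to the restricted Broyden class without DFP [3], to multi-secant updates of a full matrix [4], and to several classes of non-smooth convex functions [5, 6]. The published examples in which BFGS fails to approach stationarity use objectives that are nonconvex [7, 8, 9, 10] or non-smooth [6].

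Block coordinate descent is also reliable on smooth convex problems. Cyclic block minimization can fail without convexity [11], but with convexity its accumulation points are minimizers [12]. Bolte and Pauwels [13] showed that the iterates need not converge, although the objective values still tend to the minimum. Variable-metric block methods converge when their matrices are uniformly bounded and uniformly positive definite [14].

Yao and O'Neill [1] combine the two methods. Their *Block BFGS* stores one matrix per block and updates only the active one, with no safeguard on its eigenvalues. Their Theorem D.2 asserts the analogue of Powell's theorem. They select blocks at random, but the proof of that theorem does not use the selection rule. It places the full gradient in a trace estimate that contains only the partial gradient of the active block. This suggests the following question.

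*Does Powell's theorem survive when the blocks are simply visited one after another?*

We show that it does not, even for $C^\infty$ objectives and exact line searches. To our knowledge, this is the first smooth convex example on which the full-memory BFGS update, applied to the whole space or block by block, fails to reach the optimal value. In particular, no argument that ignores the block order can prove Theorem D.2 of [1]. We then give a stepsize condition that restores convergence for both cyclic and random orders.

## 2 Block Coordinate Descent BFGS

### 2.1 Problem Definition

We minimize $f:\mathbb{R}^p\to\mathbb{R}$, with the variables partitioned into $n_B$ blocks. The partial gradient in block $i$ is $\nabla_i f$. A block vector is identified with its extension by zeros.

**Assumption 2.1.** *The function $f$ is convex and twice continuously differentiable, and the level set $\mathcal D=\{x: f(x)\le f(x_0)\}$ is compact.*

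It follows that $\nabla^2f\preceq MI$ on $\mathcal D$ for some $M$.

### 2.2 Algorithm Description

For $B\succ0$ and $y^\top s>0$, write

$$\operatorname{BFGS}(B,s,y)=B-\frac{Bss^\top B}{s^\top Bs}+\frac{yy^\top}{y^\top s}. \tag{2.1}$$

The method keeps a block-diagonal matrix $B_k\succ0$ with blocks $B_k^{(i)}$. At iteration $k$ it selects a block $i=i_k$ and sets

$$g_k=\nabla_if(x_k),\qquad s_k=-\alpha_k\big[B_k^{(i)}\big]^{-1}g_k,\qquad x_{k+1}=x_k+s_k,$$

$$y_k=\nabla_if(x_{k+1})-g_k,\qquad B_{k+1}^{(i)}=\operatorname{BFGS}\big(B_k^{(i)},s_k,y_k\big).$$

The other blocks of $B_k$ are unchanged, and nothing is done if $g_k=0$. The Wolfe conditions, with $0<c_1<c_2<1$, are

$$f(x_{k+1})\le f(x_k)+c_1g_k^\top s_k, \tag{2.2}$$

$$\nabla f(x_{k+1})^\top s_k\ge c_2\,g_k^\top s_k. \tag{2.3}$$

This is the iteration of [1, Algorithm 1] with the non-smooth term set to zero.

### 2.3 Block Orders

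In a *sweep order*, the sequence $(i_k)$ is a concatenation of permutations of the blocks. It is *cyclic* if all these permutations are the identity. Under *uniform sampling*, each $i_k$ is uniform and independent of the past.

### 2.4 Line Searches

**Exact search.** The stepsize minimizes $f$ along the search direction.

**Bracketing search** [15]. Start with $\alpha=1$ and the bracket $[0,\infty)$. If (2.2) fails, $\alpha$ becomes the upper end. If (2.2) holds and (2.3) fails, $\alpha$ becomes the lower end. If both hold, $\alpha$ is accepted. The next trial is $2\alpha$ while the upper end is infinite, and the midpoint of the bracket otherwise.

**Capped search.** Fix a power of two $\bar\alpha\ge1$ and run the bracketing search. If it is about to double $\bar\alpha$, accept $\bar\alpha$ instead and skip the matrix update.

## 3 Global Convergence Analysis

Our main result is negative.

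**Theorem 3.1** (Failure on a smooth convex function)**.** *Let $0<c_1<c_2<\frac12$. There exist a coercive convex function $f\in C^\infty(\mathbb{R}^{14})$, a partition into blocks of sizes $6,6,2$, and a point $x_0$ such that cyclic Block BFGS with $B_0=I$ has the following properties.*

1. *At every iteration $g_k\neq0$, the exact stepsize is unique, and the bracketing search returns that stepsize.*
2. *The iterates satisfy*
$$\inf_k\|\nabla f(x_k)\|>0\qquad\text{and}\qquad\lim_{k\to\infty}f(x_k)>\min f.$$

The theorem covers the constants $c_1=10^{-3}$, $c_2=0.3$ used in the experiments of [1]. Because the steps are exact, they also satisfy the strong Wolfe conditions for every $c_2\in(c_1,1)$.

The second result shows that failure requires large stepsizes.

**Theorem 3.2** (Powell's theorem for $n_B$ blocks)**.** *Suppose Assumption 2.1 holds, $B_0\succ0$, and $0<c_1<c_2<1$. Under any sweep order, $f(x_k)\to\min f$ in each of the following cases.*

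(a) *The steps satisfy (2.2)–(2.3), and $\alpha_k^{\,n_B-1}=O(k)$.*

(b) *The steps are chosen by the capped search.*

*Under uniform sampling, the same implications hold almost surely.*

Theorem 3.1 is proved in Appendices B–D, and Theorem 3.2 in Appendix E.

## 4 Structure of the Counterexample

### 4.1 Why Blocks Matter

Powell's argument, applied to one block, shows that its partial gradient cannot stay bounded away from zero. It does not show that different partial gradients are small at the same time. In our example, a gradient of fixed size passes back and forth between two blocks $P$ and $Q$. Each passage reduces $f$, but the reductions are summable.

### 4.2 The Objective

Let $u\in\mathbb{R}^2$ be the third block. Each of $P$ and $Q$ is a triple $(\nu,v,Z)\in\mathbb{R}^6$, with $\nu\in\mathbb{R}$, $v\in\mathbb{R}^2$, and $Z$ a symmetric $2\times2$ matrix. For $Z\succ0$ the triple describes the paraboloid

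$$h(u;\nu,v,Z)=\nu+\tfrac12(u-v)^\top Z^{-1}(u-v). \tag{4.1}$$

This function is jointly convex in $(u,\nu,v,Z)$ [16, Example 3.4].

Let $\chi$ be the convolution of $\max\{\cdot,0\}$ with an even $C^\infty$ probability density that is at most $1$ and is positive exactly on $(-1,1)$. Then:

- $\chi(\xi)\ge\max\{\xi,0\}$, with equality for $|\xi|\ge1$;
- $0\le\chi'\le1$ and $0\le\chi''\le1$;
- $\chi'>0$ on $(-1,\infty)$.

The *smooth maximum* $(a,b)\mapsto b+\chi(a-b)$ is therefore convex and nondecreasing in both arguments. Hence

$$F(P,Q,u)=\tfrac12\|u\|^2+h(u;Q)+\chi\big(h(u;P)-h(u;Q)\big) \tag{4.2}$$

is smooth and convex on the open convex set $\mathcal O$ where both matrices are positive definite. Its derivatives in the two $\nu$ variables sum to one, so $\|\nabla F\|\ge1/\sqrt2$ on $\mathcal O$. Up to a linear change of variables, the function in Theorem 3.1 is a small perturbation of a convex extension of $F$ from a compact set.

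### 4.3 The Run

A step in $P$ or $Q$ changes the curvature of its paraboloid while preserving the value and slope at the current $u$. This changes neither $F$ nor $\nabla F$, but it controls the curvature that the $u$-block sees next. We use this control to keep the $u$-block moving around small, drifting hexagons. The drift makes the two paraboloids take turns as the larger one.

When one paraboloid is well below the other, its block has zero partial gradient. We show that six steps taken during such a *rest* can prepare the BFGS matrix to follow any prescribed finite sequence of steps along which $F$ is constant. The required perturbation of the objective is arbitrarily small. The proof runs the BFGS recursion backward in time.

Prescribing an orbit before fitting a function to it is the approach of the nonconvex examples [7, 8, 9, 10]. We also borrow from [7, 8, 10] the observation that conjugacy determines the search direction in the plane. Smooth maxima and smooth convex extensions are standard tools [17, 18].

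## 5 Conclusion

BFGS and cyclic block coordinate descent each minimize smooth convex functions with compact level sets, but their combination need not. Capping the stepsize, as in Section 2.4, removes the failure without any bound on the eigenvalues of the matrices.

### 5.1 Limitations

Theorem 3.1 concerns the cyclic order. It does not refute almost sure convergence under the random orders of [1], which we prove only under the hypotheses of Theorem 3.2. The failing run is finely tuned and has unbounded stepsizes. We make no claim about generic starting points or floating-point implementations.

### 5.2 Outlook

Three questions remain.

1. **Two blocks.** One block always succeeds and three can fail. Can two fail?
2. **Random orders.** Does randomization make the stepsize condition unnecessary?
3. **Growth of the stepsizes.** Is the exponent in Theorem 3.2(a) the best possible?

## References

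[1] Y. Yao and M. O'Neill. (2025). Block Coordinate Descent BFGS Method on Convex Non-smooth Problems. Preprint, November 20, 2025.

[2] M. J. D. Powell. (1976). Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In *Nonlinear Programming*, SIAM-AMS Proceedings 9, 53-72.

[3] R. H. Byrd, J. Nocedal, and Y.-X. Yuan. (1987). Global convergence of a class of quasi-Newton methods on convex problems. *SIAM Journal on Numerical Analysis*, 24(5), 1171-1190.

[4] W. Gao and D. Goldfarb. (2018). Block BFGS methods. *SIAM Journal on Optimization*, 28(2). arXiv:1609.00318.

[5] J. Guo and A. S. Lewis. (2018). Nonsmooth variants of Powell's BFGS convergence theorem. *SIAM Journal on Optimization*, 28(2). arXiv:1703.06690.

[6] Y. Xie. (2026). BFGS on convex nonsmooth functions: convergence and failure. *arXiv:2611.39599*.

[7] M. J. D. Powell. (1984). Nonconvex minimization calculations and the conjugate gradient method. In *Numerical Analysis*, Lecture Notes in Mathematics 1066, 122-141.

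[8] Y.-H. Dai. (2002). Convergence properties of the BFGS algorithm. *SIAM Journal on Optimization*, 13(3), 693-701.

[9] W. F. Mascarenhas. (2004). The BFGS method with exact line searches fails for non-convex objective functions. *Mathematical Programming*, 99, 49-61.

[10] R. Diao. (2026). Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. *arXiv:2609.09686*.

[11] M. J. D. Powell. (1973). On search directions for minimization algorithms. *Mathematical Programming*, 4, 193-201.

[12] L. Grippo and M. Sciandrone. (2000). On the convergence of the block nonlinear Gauss-Seidel method under convex constraints. *Operations Research Letters*, 26, 127-136.

[13] J. Bolte and E. Pauwels. (2020). Curiosities and counterexamples in smooth convex optimization. *arXiv:2001.07999*.

[14] P. Tseng and S. Yun. (2009). A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, 117, 387-423.

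[15] A. S. Lewis and M. L. Overton. (2013). Nonsmooth optimization via quasi-Newton methods. *Mathematical Programming*, 141, 135-163.

[16] S. Boyd and L. Vandenberghe. (2004). *Convex Optimization*. Cambridge University Press.

[17] D. Azagra. (2013). Global and fine approximation of convex functions. *Proceedings of the London Mathematical Society*, 107, 799-824.

[18] M. Yan. (2014). Extension of convex function. *Journal of Convex Analysis*, 21, 965-987.

## A Notation Dictionary

| Symbol | Meaning |
|---|---|
| $k$ | index of a single block update |
| $t$ | index of a sweep through $P,Q,u$ (Appendices B–D) |
| $2^{\mathbb Z}$ | the set of integer powers of two |
| $u_t,\ \sigma_t,\ G_t$ | position, step, and partial gradient of the $u$-block |
| $\tau_t=e_1^\top u_t$ | first coordinate of $u_t$ |
| $P_t,\ Q_t$ | positions of the other two blocks after sweep $t$ |
| $\Gamma_t$ | union of the $P$-segment and the $Q$-segment of sweep $t$ |
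| $\bar f$ | the objective before perturbation |

## B BFGS Update in Reverse

In this section, we show that BFGS can follow steps orthogonal to prescribed gradients after an arbitrarily small change in those gradients.

Let $s_t,\bar g_t\in\mathbb{R}^d$ for $t\ge1$. A *rest* is a set of $d$ consecutive indices on which $\bar g_t=0$ and the vectors $s_t$ form a basis. We call $(s_t,\bar g_t)$ *admissible* if $s_t\ne0$ and $\bar g_t^\top s_t=0$ for all $t$, and there are infinitely many rests.

**Lemma B.1.** *Let $(s_t,\bar g_t)$ be admissible and let $\rho_t>0$ be arbitrary. There exist matrices $B_t\succ0$, vectors $a_t$, and stepsizes $\alpha_t\in2^{\mathbb Z}$ such that, with $y_t=B_{t+1}s_t$,*

$$B_ts_t=-\alpha_t(\bar g_t+a_t),\qquad (a_t+y_t)^\top s_t=0,\qquad B_{t+1}=\operatorname{BFGS}(B_t,s_t,y_t), \tag{B.1}$$

*and $\|a_t\|+\|B_{t+1}\|\le\rho_t$ for all $t$.*

*Proof.* Choose disjoint rests $R_n=\{t_n,\dots,t_n+d-1\}$, $n\ge1$, with $1<t_1<t_2<\cdots$. Put $t_0=1$ and $R_0=\emptyset$. On each $R_n$, let $(z_t)$ be the basis dual to $(s_t)$. For all other $t$, let $z_t=s_t/\|s_t\|^2$. Thus $z_t^\top s_t=1$ for every $t$.

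The construction depends on parameters $\varepsilon_n>0$ and $\theta_t\in[1,2]$, chosen at the end. For $n\ge1$ define

$$C_n=\varepsilon_n\sum_{t\in R_n}\theta_tz_tz_t^\top\succ0.$$

**Backward recursion.** Fix $n\ge0$ and start from $B_{t_{n+1}}=C_{n+1}$. For $t=t_{n+1}-1,\dots,t_n$, put

$$y_t=B_{t+1}s_t,\qquad\Delta_t=y_t^\top s_t>0,\qquad a_t=-\Delta_tz_t,\qquad\gamma_t=\bar g_t+a_t.$$

Then $\gamma_t^\top s_t=a_t^\top s_t=-\Delta_t$. This gives the second identity in (B.1) and shows that $\gamma_t\neq0$.

Let $\kappa_t=-1/\Delta_t$ if $t\in R_n$, and $\kappa_t=1/\|\gamma_t\|$ otherwise. The vector $w_t=\kappa_t\gamma_t$ equals $z_t$ on $R_n$ and has norm one elsewhere. Define

$$B_t=\Big(B_{t+1}-\frac{y_ty_t^\top}{\Delta_t}\Big)+\varepsilon_n\theta_tw_tw_t^\top. \tag{B.2}$$

The matrix in parentheses is positive semidefinite, with kernel spanned by $s_t$. Since $w_t^\top s_t\ne0$, we get $B_t\succ0$. Moreover,

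$$B_ts_t=-\alpha_t\gamma_t\quad\text{with}\quad\alpha_t=\varepsilon_n\theta_t\kappa_t^2\Delta_t,\qquad\frac{B_ts_ts_t^\top B_t}{s_t^\top B_ts_t}=\varepsilon_n\theta_tw_tw_t^\top. \tag{B.3}$$

The first and third identities in (B.1) follow.

**The pieces match.** For $n\ge1$ we must check that the recursion ends at $B_{t_n}=C_n$. We prove by downward induction on $t\in R_n$ that

$$B_ts_j=\varepsilon_n\theta_jz_j\qquad\text{for all }j\in R_n\text{ with }j\ge t.$$

For $j=t$ this follows from (B.2). For $j>t$, the induction hypothesis gives
$$y_t^\top s_j=s_t^\top B_{t+1}s_j=\varepsilon_n\theta_js_t^\top z_j=0.$$
Also $w_t^\top s_j=z_t^\top s_j=0$, so $B_ts_j=B_{t+1}s_j$, which completes the induction. Hence $B_{t_n}$ and $C_n$ agree on a basis.

**Choice of $\varepsilon_n$.** By (B.2), $B_t\preceq B_{t+1}+2\varepsilon_nw_tw_t^\top$. We also have $\|a_t\|\le\|z_t\|\|s_t\|^2\|B_{t+1}\|$. Therefore

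$$\|a_t\|+\|B_{t+1}\|\le L_n(\varepsilon_n+\varepsilon_{n+1})\qquad(t_n\le t<t_{n+1}),$$

where $L_n$ depends only on the vectors $s_t$ and the chosen rests. Each $\varepsilon_n$ occurs in finitely many of these bounds. We fix the $\varepsilon_n$ so small that each right-hand side is at most the corresponding $\rho_t$. This choice works for all $\theta=(\theta_t)$.

**Choice of $\theta_t$.** By (B.3), $\alpha_t/\theta_t$ is a positive continuous function of finitely many $\theta_j$ with $j>t$. Given $N$, set $\theta_j=1$ for $j>N$. Then choose $\theta_N,\dots,\theta_1\in[1,2]$ in turn so that $\alpha_N,\dots,\alpha_1\in2^{\mathbb Z}$.

The sets $\{\theta:\alpha_1,\dots,\alpha_N\in2^{\mathbb Z}\}$ are thus nonempty, closed, and nested in the compact space $[1,2]^{\mathbb N}$. Any point of their intersection completes the proof. □

## C The Reference Path

In this section, we construct the points that the algorithm will visit and the objective before perturbation.

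### C.1 The Planar Block

**Lemma C.1.** *There are sequences $u_t,G_t\in\mathbb{R}^2$, $t\ge0$, with $\sigma_t=u_{t+1}-u_t\ne0$, that have the following properties.*

(a) *$G_{t+1}^\top\sigma_t=0$, $\ -G_t^\top\sigma_t\ge3\|\sigma_t\|^2$, and $\max\{\|G_t\|,\|G_{t+1}\|\}\le9\|\sigma_t\|$.*

(b) *The sequence $u_t$ is bounded, $\sum_t\|\sigma_t\|^2<\infty$, and the pairs $(u_t,G_t)$ are distinct.*

(c) *Each of the inequalities $\tau_t<-1$ and $\tau_t>1$ holds on infinitely many disjoint sets of seven consecutive indices.*

(d) *The matrices $B^u_0=I$, $B^u_{t+1}=\operatorname{BFGS}(B^u_t,\sigma_t,G_{t+1}-G_t)$ satisfy $B^u_t\sigma_t=-\beta_tG_t$ with $\beta_t>0$. Moreover, $\beta_t\in2^{\mathbb Z}$ for $t\ge2$.*

*Proof.* We use the following table.

| Column | 1 | 2 | 3 | 4 | 5 | 6 | 6′ | 7′ |
|---|---|---|---|---|---|---|---|---|
| $\hat G$ | $(1,0)$ | $(0,1)$ | $(-1,1)$ | $(-1,0)$ | $(0,-1)$ | $(1,-1)$ | $(\frac12,-\frac12)$ | $(-\frac12,-\frac12)$ |
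| $\hat\sigma$ | $(-2,0)$ | $(-1,-1)$ | $(0,-1)$ | $(1,0)$ | $(1,1)$ | $(0,1)$ | $(-1,1)$ | $(0,1)$ |
| $-\hat G^\top\hat\sigma$ | $2$ | $1$ | $1$ | $1$ | $1$ | $1$ | $1$ | $\frac12$ |

A *short word* runs through columns $1,2,3,4,5,6$, and its steps sum to $(-1,0)$. A *long word* runs through columns $1,2,3,4,5,6',7'$, and its steps sum to $(-2,1)$.

Start at $u_0=(2,0)$. Stage $n=0,1,\dots$ consists of $2^{n+2}-2$ short words followed by one long word, with

$$r_n=(-\tfrac12)^n,\qquad G_t=6r_n\hat G,\qquad\sigma_t=r_n\hat\sigma.$$

**(a)** Each $\hat\sigma$ is orthogonal to the $\hat G$ of every column that can follow it. In every column, $-\hat G^\top\hat\sigma\ge\frac12\|\hat\sigma\|^2$, $\|\hat G\|\le\sqrt2$, and $\|\hat\sigma\|\ge1$. These facts give (a).

**(b) and (c)** Stage $n$ has total displacement $(-4(-1)^n,\,r_n)$. Hence $\tau_t=2$ at the start of each even stage, and $\tau_t=-2$ at the start of each odd stage. Since the steps tend to zero, (c) follows.

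Every word starts with $|\tau_t|\le2$, and $\sum|r_n|<\infty$, so $u_t$ is bounded. Stage $n$ contributes $O(2^{-n})$ to $\sum\|\sigma_t\|^2$.

Within a stage, $G_t$ determines the column, and different occurrences of a column have different $\tau_t$. Between stages, the only coincidence of gradients is between column $6'$ of stage $n$ and column $3$ of stage $n+1$. Measured from the start of stage $n$, the second coordinate of $u_t$ is $-r_n$ in the former case and $\frac32r_n$ in the latter. So the pairs $(u_t,G_t)$ are distinct.

**(d)** Put $y_t=G_{t+1}-G_t$. By (a), $y_t^\top\sigma_t>0$, so every $B^u_t$ is positive definite. The table gives

$$G_{t+2}=\omega_ty_t,\qquad\omega_t\in\{1,\tfrac12,-1\}. \tag{C.1}$$

Indeed, $\omega_t$ equals $\frac12,-1,\frac12,-1$ when $t+2$ is, respectively, column $6'$, column $7'$, and the first and second index of the next stage. It equals $1$ otherwise.

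The relation $B^u_0\sigma_0=-\beta_0G_0$ is immediate. For $t\ge0$, let $p=-[B^u_{t+1}]^{-1}G_{t+1}$. The secant equation gives $y_t^\top p=-\sigma_t^\top G_{t+1}=0$. By (a) and (C.1), $y_t^\top\sigma_{t+1}=0$ as well. Thus $p$ and $\sigma_{t+1}$ are parallel. Both have negative inner product with $G_{t+1}$, so $\sigma_{t+1}=\beta_{t+1}p$ with $\beta_{t+1}>0$.

Finally, the inverse of (2.1) is
$$\Big(I-\frac{sy^\top}{y^\top s}\Big)B^{-1}\Big(I-\frac{ys^\top}{y^\top s}\Big)+\frac{ss^\top}{y^\top s}.$$
Its quadratic form agrees with that of $B^{-1}$ on vectors orthogonal to $s$. Since $G_{t+2}^\top\sigma_{t+1}=0$,

$$G_{t+2}^\top[B^u_{t+2}]^{-1}G_{t+2}=G_{t+2}^\top[B^u_{t+1}]^{-1}G_{t+2}=\omega_t^2\,y_t^\top\sigma_t.$$

Therefore $\beta_{t+2}=G_{t+2}^\top\sigma_{t+2}/(\omega_t^2\,G_t^\top\sigma_t)$. By the last row of the table, this is a power of two. □

### C.2 The Two Paraboloids

Given points $P_t,Q_t\in\mathbb{R}^6$, let $\Gamma_t$ ($t\ge1$) be the union of the two segments

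$$(P_{t-1},Q_{t-1},u_t)\ \longrightarrow\ (P_t,Q_{t-1},u_t)\ \longrightarrow\ (P_t,Q_t,u_t).$$

The step $\sigma_t$ in the $u$-block leads from the end of $\Gamma_t$ to the start of $\Gamma_{t+1}$.

**Lemma C.2.** *There exist points $P_t,Q_t$, a compact convex set $\mathcal K$ whose interior contains the closure of $\bigcup_t\Gamma_t$, and a coercive convex $\bar f\in C^\infty(\mathbb{R}^{14})$ such that:*

(a) *On $\mathcal K$, the function $\bar f-\frac12\|u\|^2$ is convex and $\|\nabla\bar f\|\ge1/\sqrt2$.*

(b) *On each $\Gamma_t$, both $\bar f$ and $\nabla\bar f$ are constant, and $\nabla_u\bar f=G_t$.*

(c) *The sequences $\big(P_t-P_{t-1},\nabla_P\bar f|_{\Gamma_t}\big)$ and $\big(Q_t-Q_{t-1},\nabla_Q\bar f|_{\Gamma_t}\big)$ are admissible.*

*Proof.* We first work with the function $F$ of (4.2).

**Changing the curvature.** The paraboloid with value $b$ and slope $m$ at the point $u$, and with Hessian $Z^{-1}$, has parameters

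$$W(u,b,m,Z)=\big(b-\tfrac12m^\top Zm,\ u-Zm,\ Z\big).$$

This expression is affine in $Z$. At these parameters,

$$h=b,\qquad\nabla_uh=m,\qquad\nabla_{(\nu,v,Z)}h=\big(1,-m,-\tfrac12mm^\top\big). \tag{C.2}$$

None of the quantities in (C.2) depends on $Z$.

**Slopes and Hessians.** Define

$$m_t=G_t-u_t-\chi'(\tau_t)e_1,\qquad d_t=m_{t+1}-m_t.$$

Lemma C.1(a) and $0\le\chi''\le1$ give $d_t^\top\sigma_t\ge\|\sigma_t\|^2$ and $\|d_t\|\le20\|\sigma_t\|$. Put

$$A_t=\frac{d_td_t^\top}{d_t^\top\sigma_t}+\lambda_t\Big(I-\frac{\sigma_t\sigma_t^\top}{\|\sigma_t\|^2}\Big),$$

choosing $\lambda_t\in\{1,2\}$ successively so that $A_t\ne A_{t-1}$. Then $A_t\sigma_t=d_t$. The matrix $A_t$ is positive semidefinite, with $\operatorname{tr}A_t\le402$ and $\det A_t=\lambda_td_t^\top\sigma_t/\|\sigma_t\|^2\ge1$. So its eigenvalues lie in $[1/402,\,402]$.

**The path.** Let $b_0=0$ and $b_{t+1}=b_t+\frac12(m_t+m_{t+1})^\top\sigma_t$. Set

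$$Q_t=W(u_t,b_t,m_t,A_t^{-1}),\qquad P_t=W(u_t,\,b_t+\tau_t,\,m_t+e_1,\,A_t^{-1}).$$

Since $A_t\sigma_t=d_t$, the paraboloid $h(\cdot\,;Q_t)$ has value $b_{t+1}$ and slope $m_{t+1}$ at $u_{t+1}$. Also, $h(u;P_t)=h(u;Q_t)+e_1^\top u$. Hence

$$Q_{t-1}=W(u_t,b_t,m_t,A_{t-1}^{-1}),\qquad P_{t-1}=W(u_t,\,b_t+\tau_t,\,m_t+e_1,\,A_{t-1}^{-1}).$$

Along $\Gamma_t$, only the last argument of $W$ varies. By (C.2), $F$ and $\nabla F$ are constant on $\Gamma_t$, with

$$F=E_t:=\tfrac12\|u_t\|^2+b_t+\chi(\tau_t),\qquad\nabla_uF=u_t+m_t+\chi'(\tau_t)e_1=G_t.$$

In particular, both steps of $\Gamma_t$ are orthogonal to the gradient. They are nonzero because $A_t\ne A_{t-1}$.

Convexity along the step $\sigma_t$ gives
$$-9\|\sigma_t\|^2\le G_t^\top\sigma_t\le E_{t+1}-E_t\le G_{t+1}^\top\sigma_t=0.$$
By Lemma C.1(b), $E_t$ is bounded, and hence so is $b_t$. The sequences $u_t$ and $m_t$ are also bounded. Thus $\bigcup_t\Gamma_t$ has compact closure in $\mathcal O$.

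**Rests.** Suppose $t\ge1$ and $\tau_j<-1$ for $j=t,\dots,t+6$. In a neighborhood of $\Gamma_t\cup\dots\cup\Gamma_{t+6}$ we have $F=\frac12\|u\|^2+h(u;Q)$, which does not depend on $P$.

Move $P_t,\dots,P_{t+5}$ slightly so that the six steps $P_j-P_{j-1}$, $t\le j\le t+5$, are linearly independent and the next step remains nonzero. This changes neither the value nor the gradient of $F$ on any $\Gamma_j$, and it creates a rest for $P$.

Where $\tau_j>1$, the function $F$ is locally independent of $Q$, and the same operation creates a rest for $Q$. By Lemma C.1(c), we obtain infinitely many rests for each block. We keep the modifications small enough that $\bigcup_t\Gamma_t$ still has compact closure in $\mathcal O$.

**Extension.** Choose a compact convex $\mathcal K\subset\mathcal O$ whose interior contains this closure. Choose a smooth cutoff $\zeta$, compactly supported in $\mathcal O$, that equals $1$ on an open set $V\supset\mathcal K$.

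Every point of the nonempty compact set $\Sigma=\operatorname{supp}\zeta\setminus V$ lies outside some closed ball containing $\mathcal K$. By compactness, finitely many such balls suffice. Let their centers be $o_j$ and their radii $\varrho_j$, and put

$$\psi(x)=\sum_j\chi\big(\|x-o_j\|^2-\varrho_j^2-1\big).$$

This function is smooth, convex, coercive, and zero on $\mathcal K$. Its Hessian is positive definite on $\Sigma$, because $\chi'>0$ on $(-1,\infty)$.

The Hessian of $\zeta F$, extended by zero, is positive semidefinite outside $\Sigma$. Hence $\bar f=\zeta F+C\psi$ is convex for large $C$. It is coercive and equals $F$ on $\mathcal K$, so it inherits (a)–(c) from $F$. □

## D Failure of Global Convergence

In this section, we perturb $\bar f$ so that the reference path becomes a run of the algorithm.

*Proof of Theorem 3.1.*

**Separating the sweeps.** By Lemma C.2(b), $\bar f$ has the same tangent affine function $\ell_t$ at all points of $\Gamma_t$. The function $D_t=\bar f-\ell_t$ is convex and nonnegative. It vanishes on $\Gamma_t$, as does its gradient. We claim that there is $\mu_t>0$ with

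$$D_t\ge6\mu_t\quad\text{on }\bigcup_{j\ne t}\Gamma_j. \tag{D.1}$$

Otherwise, by compactness, $D_t(x)=0$ at some point $x$ in the closure of this union. Then $x$ minimizes $D_t$, so $\nabla_u\bar f(x)=G_t\ne0$. Since $G_j\to0$, the point $x$ belongs to some $\Gamma_j$ with $j\ne t$, and $G_j=G_t$. Lemma C.2(a) gives $D_t(x)\ge\frac12\|u_j-u_t\|^2$, so $u_j=u_t$. This contradicts Lemma C.1(b).

**Convex perturbations.** Let $\mathcal Q_t$ be the set of convex polynomials $q(P,Q)$ of degree at most two with $|q|\le\mu_t$ on $\mathcal K$. For $q\in\mathcal Q_t$ define

$$\Psi_t[q]=\mu_t\,\chi\Big(3+\frac{q-D_t}{\mu_t}\Big).$$

This function has three properties.

1. The sum $\bar f+\Psi_t[q]$ is convex. It equals $\ell_t$ plus $\mu_t$ times the smooth maximum of the convex functions $3+q/\mu_t$ and $D_t/\mu_t$.
2. Everywhere, $\Psi_t[q]\ge\max\{0,\ 3\mu_t+q-D_t\}$.
3. Near $\Gamma_t$ we have $\Psi_t[q]=3\mu_t+q-D_t$, and near each other $\Gamma_j$ we have $\Psi_t[q]=0$. Indeed, the argument of $\chi$ is at least $2$ on $\Gamma_t$, and by (D.1) it is at most $-2$ on $\Gamma_j$.

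Since $\mathcal K$ has interior, the coefficients of the polynomials in $\mathcal Q_t$ are bounded. We can therefore fix $\eta_t\in(0,2^{-t}]$ such that, for every $q\in\mathcal Q_t$, all derivatives of $\eta_t\Psi_t[q]$ of orders $0,\dots,t$ are bounded by $2^{-t}$ on the ball $\|x\|\le t$.

For any choice of $q_t\in\mathcal Q_t$, the function

$$f=\bar f+\sum_{t\ge1}\eta_t\Psi_t[q_t]=\Big(1-\sum_t\eta_t\Big)\bar f+\sum_t\eta_t\big(\bar f+\Psi_t[q_t]\big)$$

is then $C^\infty$ and convex. It is coercive because $f\ge\bar f$. Properties 2 and 3 give

$$\nabla f=\nabla\bar f+\eta_t\nabla q_t\quad\text{on }\Gamma_t, \tag{D.2}$$

$$f\ge\ell_t+\eta_t(3\mu_t+q_t)\quad\text{everywhere, with equality on }\Gamma_t. \tag{D.3}$$

**Choosing the perturbations.** Apply Lemma B.1 to the two admissible sequences of Lemma C.2(c), and denote the outputs by $(B^P_t,a^P_t)$ and $(B^Q_t,a^Q_t)$. Define $q_t$ by

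$$\eta_tq_t=\sum_{X\in\{P,Q\}}\Big[(a^X_t)^\top(X-X_{t-1})+\tfrac12(X-X_{t-1})^\top B^X_{t+1}(X-X_{t-1})\Big].$$

The numbers $\eta_t$ and $\mu_t$ are already fixed. We may therefore take the tolerances $\rho_t$ in Lemma B.1 so small that $q_t\in\mathcal Q_t$.

**Directions and updates.** Consider the step $s=P_t-P_{t-1}$, and let $\bar g=\nabla_P\bar f|_{\Gamma_t}$. By (D.2), the partial gradient of $f$ is $\bar g+a_t^P$ at the start of the step, and it changes by $B^P_{t+1}s$ along the step.

By (B.1), $s$ is the search direction for $B^P_t$ multiplied by a power of two, and the update produces $B^P_{t+1}$. The same holds for $Q$.

Since $q_t$ does not depend on $u$, we have $\nabla_uf=G_t$ on $\Gamma_t$. Lemma C.1(d) then gives the same conclusions for the step $\sigma_t$ when $t\ge2$.

**Line searches.** For a step $s$ of the path starting at $x$, let $\phi(\xi)=f(x+\xi s)$ and $\Delta=-\phi'(0)$. We show that, in all sufficiently late sweeps, $\Delta>0$, the unique minimizer of $\phi$ is $1$, and

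$$\phi(1)\le\phi(0)-c_1\Delta,\qquad\phi'(\tfrac12)<-c_2\Delta,\qquad\phi(2)>\phi(0)-2c_1\Delta. \tag{D.4}$$

For a step in $X\in\{P,Q\}$, (B.1) gives $\Delta=s^\top B^X_{t+1}s>0$. The function $\ell_t$ is constant along the search line, so (D.3) reads

$$\phi(\xi)\ge\phi(0)+\Delta\big(\tfrac12\xi^2-\xi\big),\quad\text{with equality for }0\le\xi\le1.$$

The claims follow from $0<c_1<c_2<\frac12$.

For the step $\sigma_t$, Lemma C.1(a) gives $\Delta\ge3\|\sigma_t\|^2$ and $\phi'(1)=0$. Thus $\int_0^1\phi''=\Delta$. The path is bounded and $f$ is smooth, so $\phi'''=O(\|\sigma_t\|^3)$ on $[0,2]$. Consequently $\phi''/\Delta\to1$ uniformly on $[0,2]$ as $t\to\infty$. The claims again follow for large $t$.

Let $\alpha^*\in2^{\mathbb Z}$ be the stepsize corresponding to $\xi=1$. It is the unique exact stepsize and satisfies both Wolfe conditions. By (D.4) and convexity:

- every trial $\alpha\le\alpha^*/2$ satisfies (2.2) and violates (2.3);
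- every trial $\alpha\ge2\alpha^*$ violates (2.2).

The bracketing search therefore only doubles or only halves until it reaches $\alpha^*$, which it accepts.

**The failing run.** Take $T\ge2$ so large that the preceding claims hold for $t\ge T$. Start from

$$x_0=(P_{T-1},Q_{T-1},u_T),\qquad B_0=\operatorname{diag}(B^P_T,B^Q_T,B^u_T).$$

By induction, cyclic Block BFGS follows the reference path under either line search.

On $\Gamma_t$ we have $\nabla f-\nabla\bar f=\eta_t\nabla\Psi_t[q_t]$, which tends to zero uniformly as $t\to\infty$. By Lemma C.2(a),
$$\liminf_k\|\nabla f(x_k)\|\ge1/\sqrt2.$$
Every $g_k$ is nonzero, so $\inf_k\|\nabla f(x_k)\|>0$. The iterates are bounded, and $f(x_k)$ decreases to the value of $f$ at any accumulation point. Such a point has nonzero gradient, so the limit exceeds $\min f$.

**Identity initialization.** Put $S=B_0^{-1/2}$, which is block diagonal, and replace $f$ by $\tilde f(x)=f(Sx)$. The points $S^{-1}x_k$ and matrices $SB_kS$ form a run for $\tilde f$ with the same stepsizes and the same one-dimensional functions $\phi$. Its initial matrix is $I$, and all assertions of the theorem are preserved. □

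## E Global Convergence Under a Stepsize Bound

In this section, we adapt the trace and determinant argument of [2, 3]. The additional step is to account separately for iterations at which the active partial gradient is small.

*Proof of Theorem 3.2.* Put $\delta_k=-g_k^\top s_k\ge0$. Condition (2.2) holds at every step, so $x_k\in\mathcal D$ and $\sum_k\delta_k<\infty$.

Suppose that $\lim f(x_k)>\min f$. By convexity, $f(x_k)-\min f\le\|\nabla f(x_k)\|\operatorname{diam}\mathcal D$. Hence there is $\gamma>0$ such that, at every $x_k$, some partial gradient has norm at least $2\gamma$. Let $\mathcal L=\{k:\|g_k\|\ge\gamma\}$.

**Large partial gradients are selected often.** We claim that

$$|\mathcal L\cap[0,K)|\ge K/n_B-O(K^{2/3}). \tag{E.1}$$

For a sweep order, note that

$$0\le f(x_{k+1})-f(x_k)-\nabla f(x_k)^\top s_k\le\delta_k\to0.$$

If $(x,x')$ is an accumulation point of $(x_k,x_{k+1})$, then $x'$ minimizes $z\mapsto f(z)-\nabla f(x)^\top z$. So $\nabla f(x')=\nabla f(x)$. By compactness, $\nabla f(x_{k+1})-\nabla f(x_k)\to0$.

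In every late sweep, the block with the largest partial gradient at the start therefore still has partial gradient of norm at least $\gamma$ when it is visited. This gives (E.1).

Under uniform sampling, let $J_k$ be the first block with the largest partial gradient at $x_k$. The events $\{i_k=J_k\}$ are independent and have probability $1/n_B$. Hoeffding's inequality and the Borel–Cantelli lemma give (E.1) almost surely. The rest of the argument is deterministic.

**Trace and determinant.** Let $\mathcal U_K$ be the set of iterations $k<K$ at which the matrix is updated. At such an iteration, $y_k=\bar G_ks_k$, where $\bar G_k$ is an averaged block Hessian with $0\preceq\bar G_k\preceq MI$. Hence $\|y_k\|^2\le My_k^\top s_k$. Taking traces in (2.1) and summing,

$$\operatorname{tr}B_K+\sum_{k\in\mathcal U_K}\frac{\alpha_k\|g_k\|^2}{\delta_k}\le\operatorname{tr}B_0+MK. \tag{E.2}$$

By (2.3), each update satisfies
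$$\frac{\det B_{k+1}}{\det B_k}=\frac{y_k^\top s_k}{\alpha_k\delta_k}\ge\frac{1-c_2}{\alpha_k}.$$
Since $\det B_K\le(\operatorname{tr}B_K/p)^p$, there is a constant $C$ with

$$\sum_{k\in\mathcal U_K}\log\alpha_k\ge-CK. \tag{E.3}$$

**Stepsizes on $\mathcal L$ are small.** Let $\mathcal S_K=\mathcal L\cap\mathcal U_K$ and $N=|\mathcal S_K|$. In case (a), $\mathcal S_K=\mathcal L\cap[0,K)$.

In case (b), an index $k\in\mathcal L$ with a skipped update has $\alpha_k=\bar\alpha\ge1$. By (E.2), it has $\delta_k\ge\gamma^2/(\operatorname{tr}B_0+Mk)$. The sum of $1/(k+1)$ over these indices is thus finite, so they have density zero.

In both cases $N\ge K/(2n_B)$ for large $K$. By (E.2) and the AM–GM inequality, the geometric mean of $\alpha_k/\delta_k$ over $\mathcal S_K$ is bounded.

Enumerate $\bigcup_K\mathcal S_K$ as $k_1<k_2<\cdots$. The AM–GM inequality and Kronecker's lemma give

$$\Big(\prod_{j=1}^N\delta_{k_j}\Big)^{1/N}\le\frac1{(N!)^{1/N}}\cdot\frac1N\sum_{j=1}^Nj\,\delta_{k_j}=o(1/N).$$

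The geometric mean of $\alpha_k$ over $\mathcal S_K$ is therefore $o(1/K)$. Combining this with (E.3),

$$\frac1K\Big(\sum_{k\in\mathcal U_K\setminus\mathcal S_K}\log\alpha_k-N\log K\Big)\longrightarrow+\infty. \tag{E.4}$$

**The remaining stepsizes cannot compensate.** In case (b), the sum in (E.4) is at most $K\log\bar\alpha$. In case (a) with $n_B=1$, the sum is empty. In case (a) with $n_B\ge2$, (E.1) gives $(K-N)/(n_B-1)\le N+O(K^{2/3})$. Hence, for some $C'\ge1$,

$$\sum_{k\in\mathcal U_K\setminus\mathcal S_K}\log\alpha_k\le\frac{K-N}{n_B-1}\log(C'K)\le N\log K+O(K).$$

Each case contradicts (E.4). Therefore $f(x_k)\to\min f$. □
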